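# A Short Proof of Convergence for Causal-Effect Interval Estimates under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the interval estimator of Jesson, Mindermann, Gal and Shalit (2021) for conditional average treatment effects (CATE) under hidden confounding. Their main theorem says that its endpoints converge to the population bounds. We prove this by applying a one-sentence inequality for ratios twice, which reduces the error of an endpoint to the errors in two scalars and one integral. The proof needs no duality, no preliminary reduction to monotone weights, and no uniform convergence over thresholds. It also yields a finite-sample error bound. For models that are integrated beyond the outcome space, we find the exact tail condition under which convergence persists.

## 1 Introduction

How far could an unrecorded confounder move the estimated benefit of a drug for one patient? If the answer is computed from fitted models, does it become correct as those models do? Kallus et al. (2019) address the first question with an interval of CATE values, derived from the marginal sensitivity model of Tan (2006). Jesson et al. (2021) estimate that interval with a conditional density model, and their Theorem 1 answers the second question affirmatively.

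The difficulty is that the two intervals come from different optimization problems. A population endpoint optimizes a ratio over all weight functions in a box, whereas its estimate optimizes another ratio over a scalar threshold.

Jesson et al. first convert the population problem to threshold form. This uses a lemma of Kallus et al. whose proof goes through the Charnes–Cooper transformation and linear-programming duality. They then compare the two ratios at every threshold, which produces four error terms, two of them suprema. The extension to continuous treatments (Jesson et al., 2022) also begins with a reduction to step functions.

Another route can be assembled from the theory of expectiles (Newey and Powell, 1987). Extremal reweighted means are expectiles (DeRobertis and Hartigan, 1981; Bellini et al., 2014), and Yadlowsky et al. (2018, Lemma 2.2) use the corresponding estimating equation in sensitivity analysis. Bücker (2026) reviews this history. Expectiles have a threshold representation (Delbaen, 2013, Theorem 4), are Lipschitz in the Wasserstein distance (Bellini et al., 2014), and are continuous in their level (Holzmann and Klar, 2016, Proposition 1). On that route one establishes these facts, and then accounts for a fitted mean that need not be the mean of the fitted density.

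We bypass both routes by **subtracting the true endpoint from both ratios**. Each numerator can then be minimized by inspection, and each denominator is at least one. The devices are classical. Passing from a ratio to its shifted numerator is due to Jagannathan (1966) and Dinkelbach (1967), with error estimates by Schaible (1976). Our last step is the argument of Scheffé (1947). The closest consistency proof in spirit is that of Holzmann and Klar (2016, Theorem 2), who bracket the root of the sample expectile equation. Our contribution is the direct comparison of the two optimization problems, in which the estimated problem is never solved or characterized.

Section 2 describes the inputs to the estimator. Section 3 states the theorem and an extension, and Section 4 gives an example. The whole proof of the theorem is in Appendices A and B, and it relies on none of the results cited above.

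## 2 Sources of Error in the Interval Estimate

Let $Y^0,Y^1$ be potential outcomes with values in $\mathcal Y\subseteq\mathbb R$, let $T\in\{0,1\}$ be the treatment, and let $Y=Y^T$ be the observed outcome. The CATE at covariates $\mathbf x$ is $\mathbb E[Y^1-Y^0\mid \mathbf X=\mathbf x]$. We fix $\mathbf x$ and a treatment $t$ and suppress them in the notation. Hats denote quantities fitted on $n$ observations, and $z_+=\max(z,0)$.

The estimator has three inputs, and each brings an error.

1. **Mean error.** The mean $\mu=\mathbb E[Y\mid \mathbf x,t]$ is estimated by $\hat\mu$.
2. **Propensity error.** The nominal propensity $e=\Pr(T=t\mid\mathbf x)$ is estimated by $\hat e\in[0,1]$.
3. **Density error.** The density $f$ of $Y$ given $(\mathbf x,t)$ is estimated by a density $\hat f$. We measure this error by $\delta=\int(f-\hat f)_+$.

Integrals are with respect to $dy$ and, unless marked otherwise, run over the outcome space $\mathcal Y$. This is the setting of the original proof, which controls its integrands for $y\in\mathcal Y$ only. The fitted model may put mass elsewhere, as a Gaussian mixture does, since we use only $\hat f\ge0$ and $\int\hat f\le1$. Section 3.3 treats integration over the whole line.

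## 3 Proposed Argument

### 3.1 Preliminaries

Fix a confounding level $\Gamma\ge1$. The marginal sensitivity model confines the reciprocal of the complete propensity $\Pr(T=t\mid\mathbf x,Y^t=y)$ to $[\alpha,\beta]$, where

$$\alpha=1+\frac{1-e}{\Gamma e},\qquad \beta=1+\frac{\Gamma(1-e)}{e}.$$

Dividing by $\alpha$ rescales this range to $[1,1+c]$, with

$$c=\frac{\beta-\alpha}{\alpha}=\frac{(\Gamma^2-1)(1-e)}{1+(\Gamma-1)e}.\tag{1}$$

The last expression is continuous in $e\in[0,1]$ and takes values in $[0,\Gamma^2-1]$. Let $\hat c$ be its value at $\hat e$.

The population bounds on $\mathbb E[Y^t\mid\mathbf x]$ are extrema over measurable weights, and the rescaling does not change them:

$$L=\inf_{1\le w\le 1+c}\frac{\int ywf}{\int wf},\qquad U=\sup_{1\le w\le 1+c}\frac{\int ywf}{\int wf}.\tag{2}$$

Jesson et al. (2021), who write $\alpha'$ for $1/c$, estimate $L$ by

$$\hat L=\inf_{s\in\mathcal Y}\left\{\hat\mu+\frac{\int_{y\le s}(y-\hat\mu)\hat f}{1/\hat c+\int_{y\le s}\hat f}\right\}=\inf_{s\in\mathcal Y}\frac{\hat\mu+\hat c\int_{y\le s}y\hat f}{1+\hat c\int_{y\le s}\hat f}.\tag{3}$$

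The second form is the first put over a common denominator, and it also covers $\hat c=0$. The estimate $\hat U$ replaces the infimum by a supremum and $y\le s$ by $y\ge s$. With the treatment index restored, the CATE interval and its estimate are

$$[\underline\tau,\overline\tau]=[L_1-U_0,\;U_1-L_0],\qquad[\hat{\underline\tau},\hat{\overline\tau}]=[\hat L_1-\hat U_0,\;\hat U_1-\hat L_0].$$

### 3.2 Convergence of Bounds

**Theorem 1** (Jesson et al., 2021). *Assume the following for both treatments.*

- *(i) The point $\mathbf x$ is an observed covariate value, and $n\to\infty$.*
- *(ii) The outcome is bounded, so that $a=\inf\mathcal Y$ and $b=\sup\mathcal Y$ are finite.*
- *(iii) $\hat f\to f$ in measure.*
- *(iv) $\hat e\xrightarrow{p}e$ and $\hat\mu\xrightarrow{p}\mu$.*
- *(v) The complete propensity stays uniformly away from $0$ and $1$.*

*Then $\hat L_t\xrightarrow{p}L_t$ and $\hat U_t\xrightarrow{p}U_t$ for $t\in\{0,1\}$. Consequently $\hat{\underline\tau}\xrightarrow{p}\underline\tau$ and $\hat{\overline\tau}\xrightarrow{p}\overline\tau$.*

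Writing $P$ for the law with density $f$, assumption (iii) means that

$$P\{y\in\mathcal Y:|\hat f(y)-f(y)|\ge\varepsilon\}\xrightarrow{p}0\quad\text{for every }\varepsilon>0.$$

By absolute continuity, this follows from convergence in Lebesgue measure, or in any other measure that dominates $P$. Assumption (v) is used only to ensure $0<e<1$.

We prove the theorem in Appendix B by establishing, with $R=b-a$, the deterministic inequality

$$\max\{|\hat L-L|,\,|\hat U-U|\}\;\le\;|\hat\mu-\mu|+R\,|\hat c-c|+cR\,\delta.\tag{4}$$

It has one term for each source of error in Section 2.

As in the original theorem, the limits are the bounds (2). Whether further constraints on the weights narrow such bounds is a separate question, studied by Dorn and Guo (2021).

### 3.3 Model Mass Outside the Outcome Space

Suppose now that $\hat f$ is a probability density on $\mathbb R$ with a finite first moment. Let $\tilde L$ be the estimator (3) with its integrals taken over all of $(-\infty,s]$, including values that $Y$ cannot take, and define $\tilde U$ likewise. For $\Gamma=1$ both equal $\hat\mu$. For $\Gamma>1$, assumptions (i)–(v) do not control the fitted tails, and exactly one more condition is needed.

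**Proposition 2.** *Assume (i)–(v) and $\Gamma>1$. Then*

$$\tilde L\xrightarrow{p}L\quad\text{if and only if}\quad\rho:=\int_{\mathbb R}(a-y)_+\hat f\xrightarrow{p}0.$$

*The same holds for $\tilde U$ and $U$ with $(y-b)_+$ in place of $(a-y)_+$. Both conditions hold if $\int_{\mathbb R}y^2\hat f$ is bounded in probability, or if $|y|\hat f(y)$ is dominated on $\mathbb R$ by a fixed integrable function.*

Appendix C contains the proof. In particular, the conclusion of Theorem 1 extends to untruncated Gaussian mixtures whose component means and variances stay bounded.

## 4 Example

The tail condition does not follow from (i)–(v), even if $\hat\mu$ is the mean of $\hat f$. Let both potential outcomes be uniform on $\mathcal Y=[-1,1]$, let treatment be an independent fair coin, and take $\hat e=1/2$. Let $g_n$ be symmetric finite Gaussian mixtures converging to $f$ in $L^1$. For $n\ge2$, set

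$$\hat f=\Big(1-\frac2n\Big)g_n+\frac1n\,\mathcal N(-n,1)+\frac1n\,\mathcal N(n,1).$$

This mixture converges to $f$ in measure and has mean $\hat\mu=0=\mu$, so (i)–(v) hold and $\hat L\to L$. However, Jensen's inequality applied to the middle component gives $\rho\ge(n-1)/n$. Thus $\tilde L\not\to L$ for every $\Gamma>1$. The restriction of the integrals to $\mathcal Y$ in Theorem 1 therefore cannot be dropped without a tail condition.

## 5 Conclusion

Once both optimization problems are centered at the true endpoint $L$, the fitted density enters the error bound only through the integral of the fixed function $(L-y)_+$. This gives the convergence theorem of Jesson et al. (2021) and the finite-sample bound (4). It also determines when the tails of the fitted model are harmless.

## Appendix A: Infimum of a Ratio

**Lemma 3.** *Let $N$ and $D$ be real functions on a set. If $N$ attains its minimum $m$, and $1\le D\le K$, then $\inf N/D$ lies between $m$ and $m/K$, inclusive.*

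*Proof.* We have $N/D\ge m/D$ everywhere, with equality at a minimizer of $N$, and $m/D$ always lies between $m$ and $m/K$. ∎

## Appendix B: Convergence of the Interval Estimator

*Proof of Theorem 1.* Put $h(y)=(L-y)_+$. By (2) we have $L\in[a,b]$, so $0\le h\le R$ on $\mathcal Y$.

**The population bound.** Subtracting $L$ in (2) gives

$$0=\inf_{1\le w\le1+c}\frac{\int(y-L)wf}{\int wf}.$$

The denominator lies in $[1,1+c]$. The numerator is smallest when $w=1+c$ on $\{y\le L\}$ and $w=1$ elsewhere, and it then equals $\mu-L-c\int hf$. Lemma 3 forces this minimum to vanish, so

$$L=\mu-c\int hf.\tag{5}$$

**The estimate.** Subtracting $L$ in (3) gives

$$\hat L-L=\inf_{s\in\mathcal Y}\frac{\hat\mu-L+\hat c\int_{y\le s}(y-L)\hat f}{1+\hat c\int_{y\le s}\hat f}.\tag{6}$$

Both integrals are continuous in $s$ and constant across any gap in $\mathcal Y$, so we may let $s$ range over $[a,b]$. The denominator lies in $[1,1+\hat c]$. The numerator is smallest at $s=L$, where by (5) it equals

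$$m=\hat\mu-L-\hat c\int h\hat f=(\hat\mu-\mu)+(c-\hat c)\int h\hat f+c\int h(f-\hat f).\tag{7}$$

Lemma 3 gives $|\hat L-L|\le|m|$.

**The limit.** The positive part of $f-\hat f$ has integral $\delta$. Its negative part has integral at most $\delta$, because $\int\hat f\le1=\int f$. Hence $|\int h(f-\hat f)|\le R\delta$. Also $0\le\int h\hat f\le R$, so (7) yields

$$|\hat L-L|\le|m|\le|\hat\mu-\mu|+R|\hat c-c|+cR\delta.\tag{8}$$

The first two terms tend to zero in probability by (iv) and the continuity of (1). So does the third, by (iii): since $(f-\hat f)_+\le f$, for every $\varepsilon>0$ we have

$$\delta\le R\varepsilon+P\{|\hat f-f|\ge\varepsilon\}.$$

Thus $\hat L\xrightarrow{p}L$. Reflecting $y\mapsto-y$ turns $(L,\hat L)$ into $(-U,-\hat U)$ and leaves the right side of (8) unchanged. This proves (4) and $\hat U\xrightarrow{p}U$. The CATE endpoints are differences of these quantities, so they converge too. ∎

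## Appendix C: Integration over the Whole Line

This appendix is not needed for Theorem 1.

*Proof of Proposition 2.* By reflection, it suffices to treat the lower bound. Let $N(s)$ be the numerator in (6), and let $\tilde N(s)$ be the same expression integrated over all of $(-\infty,s]$. By continuity, we may let $s$ range over the compact closure of $\mathcal Y$. There $\tilde N$ attains a minimum $\tilde m$, and $N$, being constant across gaps, has the minimum $m$ of (7). The denominator for $\tilde L$ lies in $[1,\Gamma^2]$, so Lemma 3 gives

$$|\tilde m|/\Gamma^2\le|\tilde L-L|\le|\tilde m|.\tag{9}$$

The fitted mass outside $\mathcal Y$ equals $\int_{\mathcal Y}(f-\hat f)\le\delta$. For $y\le b$,

$$y-L=-(a-y)_++\big(\max(y,a)-L\big),\qquad|\max(y,a)-L|\le R.$$

Integrating against $\hat c\hat f$ over $(-\infty,s]\setminus\mathcal Y$, which contains $(-\infty,a)$, gives

$$|\tilde N(s)-N(s)+\hat c\rho|\le\hat cR\delta.$$

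Taking minima, $|\tilde m-m+\hat c\rho|\le\hat cR\delta$. Appendix B shows that $m$ and $\delta$ tend to zero in probability. Moreover $\hat c\xrightarrow{p}c>0$, because $\Gamma>1$ and $e<1$. Hence $\tilde m\xrightarrow{p}0$ if and only if $\rho\xrightarrow{p}0$, and (9) proves the equivalence.

For the sufficient conditions, take any $M>|a|$ and split the integral defining $\rho$ at $|y|=M$:

$$\rho\le2M\delta+2\int_{\mathbb R\setminus[-M,M]}|y|\hat f.$$

The last integral is at most $M^{-1}\int_{\mathbb R}y^2\hat f$. If $|y|\hat f\le g$ with $g$ integrable, it is also at most $\int_{\mathbb R\setminus[-M,M]}g$. Under either condition, letting $n\to\infty$ and then $M\to\infty$ gives $\rho\xrightarrow{p}0$. ∎
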